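# A vanishing-penalty alternating directions method for convex problems without a duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the variable-penalty alternating directions method of Kontogiorgis and Meyer, with solvable subproblems, and allow the penalty to tend to zero. For a scalar penalty $1/\gamma_t$, with $\{\gamma_t\}$ positive and concave, we prove that the objective values converge to the optimal value on every convex problem with finite optimal value and no duality gap if and only if $\gamma_t/t\to0$ and $\inf_t\gamma_{t^2}/(t\gamma_t)>0$. The constraint violation then also tends to zero. Neither a primal nor a dual solution has to exist, and no averaging is used, but convergence may be only logarithmic. The sufficiency extends to penalty matrices whose shape settles fast enough. If a saddlepoint exists, the second condition on $\gamma_t$ is not needed, and for unbounded $\gamma_t$ the multipliers converge to the optimal multiplier of least norm. The convergence theorem of Kontogiorgis and Meyer is a special case.

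**Keywords:** alternating direction methods, variable penalty, strong duality, last-iterate convergence.

## 1 Introduction

We study the alternating directions method (ADI, also called ADMM) for the problem

$$\min_{x,z}\ F(x,z):=G_1(x)+G_2(z)\quad\text{subject to}\quad Ax+b=Bz. \tag{1}$$

Here $G_1$ and $G_2$ are closed proper convex functions on Euclidean spaces, and there are $m$ constraints. The dual function is $q(y):=\inf_{x,z}\{F(x,z)+\langle y,Ax+b-Bz\rangle\}$, and its maximizers are called optimal multipliers. Our basic assumption is the following.

**Assumption 1.1** *The optimal value $F^*$ of (1) is finite and equals $\sup_y q(y)$.*

A Lagrangian saddlepoint exists exactly when, in addition, both optimal values are attained. This already fails for minimizing $-\sqrt x$ subject to $x=0$.

Given $z_0,p_0$ and symmetric positive definite (spd) matrices $H_t$, the method of Kontogiorgis and Meyer [10] computes, for $t\ge1$,

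$$x_t\in\operatorname*{argmin}_x\ G_1(x)+p_{t-1}^TH_tAx+\tfrac12\|Ax+b-Bz_{t-1}\|_{H_t}^2, \tag{2}$$

$$z_t\in\operatorname*{argmin}_z\ G_2(z)-p_{t-1}^TH_tBz+\tfrac12\|Ax_t+b-Bz\|_{H_t}^2, \tag{3}$$

$$p_t=p_{t-1}+Ax_t+b-Bz_t. \tag{4}$$

**Assumption 1.2** *The minima in (2) and (3) are attained.*

Theorem 2.1 of [10] establishes convergence of $(Ax_t,Bz_t)$, of the objective values and of the multipliers. It requires a saddlepoint, and penalties that are ultimately nonincreasing with eigenvalues bounded away from zero. Later work replaced monotonicity by summable changes, mostly for the version that carries $H_tp_t$, rather than $p_t$, to the next iteration. See He, Yang and Wang [8], He, Liao, Han and Yang [7], Lorenz and Tran-Dinh [12], and Atenas, Bauschke, Dao and Tam [2]. These results retain both a primal-dual solution and a positive lower bound on the penalty.

Without a saddlepoint, the closest work is that of Ryu, Liu and Yin [14]. For Douglas–Rachford splitting with a fixed stepsize and no duality gap, they show that the running averages and the limit inferior of the objective values are optimal in the limit [14, lemma 5], and they transfer their analysis to ADI. This does not give convergence of the values themselves. Liu and Hu [11] obtain that convergence when one function is smooth and the stepsize is restricted. Andrews, Carpentier and Taylor [1] treat the method of multipliers, which minimizes over all variables jointly.

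We show that a suitable penalty gives convergence of the objective values on all problems satisfying assumptions 1.1 and 1.2, with no change to (2)–(4). Write $\Delta a_t:=a_t-a_{t-1}$, and call a sequence concave if its increments are nonincreasing.

**Assumption 1.3** *$H_t=M_t/\gamma_t$, where $\{\gamma_t\}_{t\ge0}$ is positive and concave, and $\nu_t:=\gamma_t/t\to0$. The eigenvalues of the spd matrices $M_t$ are bounded away from zero, and $\eta_t:=\|\Delta M_t\|$ satisfies $\sum_t\gamma_t\eta_t<\infty$.*

We set $M_0:=M_1$. Finitely many of the $H_t$ can be arbitrary. The penalties of [10] satisfy this assumption with $\gamma_t\equiv1$, since ultimately $\eta_t\le\operatorname{tr}(M_{t-1}-M_t)$. Positivity and concavity imply, for $\mu_t:=\Delta\gamma_t$,

$$0\le\mu_{t+1}\le\mu_t\le\nu_t,\qquad \nu_{t+1}\le\nu_t\le2\nu_{2t}. \tag{5}$$

The condition that replaces the saddlepoint is

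$$\inf_{t\ge1}\ \nu_{t^2}/\nu_t>0. \tag{6}$$

Section 2 proves the convergence theorem and exhibits penalties that satisfy (6). Section 3 shows by example that (6) cannot be weakened. Section 4 gives the resulting characterization and other corollaries.

## 2 The convergence theorem

**Theorem 2.1** *Let assumptions 1.1, 1.2 and 1.3 hold, together with at least one of the following:*

*(a) problem (1) has a saddlepoint;*

*(b) condition (6) holds and $\sum_t t\,\eta_t<\infty$.*

*Then every sequence generated by (2)–(4) has these properties.*

*(i) $Ax_t+b-Bz_t$ and $B(z_t-z_{t-1})$ tend to zero. Under (b) both are $O(\sqrt{\nu_t})$.*

*(ii) $G_1(x_t)+G_2(z_t)\to F^*$.*

*(iii) Every accumulation point of $\{(x_t,z_t)\}$ solves (1), and every accumulation point of $\{H_tp_t\}$ is an optimal multiplier.*

*(iv) Under (a), $\{H_tp_t\}$ converges. If $\gamma_t\to\infty$, its limit is the optimal multiplier of least $M^{-1}$-norm, where $M=\lim M_t$. If $\{\gamma_t\}$ is bounded, $\{(Ax_t,Bz_t)\}$ also converges.*

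Alternative (b) restricts only the penalty. Under (a), the theorem removes the lower bound on the eigenvalues of $H_t$.

As in Davis and Yin [5], we bound the objective error by the size of the iterate times the length of the step. Lemma 2.4 controls the first factor. For the second, lemma 2.5 compares the sequence with its own time shifts. With shift one, this extends the fixed-penalty monotonicity of the steps proved by He and Yuan [9]. The additional point is that a change in $\gamma_t$ contributes only a difference of objective values, and concavity lets us sum these differences. Lemma 2.6 derives the rate of the steps, and lemma 2.7 treats the multipliers.

We use the notation

$$u_t=Ax_t+b,\quad v_t=Bz_t,\quad r_t=u_t-v_t,\quad s_t=M_t\Delta v_t,\quad y_t=H_tp_t,$$

$$F_t=F(x_t,z_t),\quad w_t=(v_t,M_tp_t),\quad \delta_t=\|r_t\|+\|s_t\|,\quad \sigma_t=s_t+M_tr_t.$$

Thus $M_tp_t=\gamma_ty_t$. The letter $C$ denotes constants that do not depend on any iteration index. With $e_t:=(\Delta M_t)p_{t-1}$,

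$$\Delta w_t=(M_t^{-1}s_t,\ M_tr_t+e_t),\qquad \|e_t\|\le C\eta_t\|w_{t-1}\|. \tag{7}$$

The norms $|(V,P)|_t^2:=\|V\|_{M_t}^2+\|P\|_{M_t^{-1}}^2$ are uniformly equivalent to the Euclidean norm, and $|\cdot|_t\le(1+C\eta_t)|\cdot|_{t-1}$. Expanding squares gives, for $W=(V,P)$ and any $R,S$,

$$2\langle P,R\rangle+2\langle S,V+R\rangle=|W|_t^2-|W-(M_t^{-1}S,M_tR)|_t^2+\|S+M_tR\|_{M_t^{-1}}^2. \tag{8}$$

We will use the following form of Gronwall's inequality.

**Lemma 2.2** *Let $\rho_t,\theta_t,\zeta_t,K\ge0$ and $\phi_t\in\mathbb R$ satisfy, for $k<t\le N$,*

$$\rho_t^2+\phi_t\le\big((1+\theta_t)\rho_{t-1}+\zeta_t\big)^2,\qquad \sum_{\tau=k+1}^t\phi_\tau\ge-K^2 .$$

*Put $Z=\sum_{\tau=k+1}^N\zeta_\tau$. Then, for these $t$, both $\rho_t^2$ and $\sum_{\tau=k+1}^t\phi_\tau$ are at most $C(\rho_k+K+Z)^2$, where $C$ depends only on an upper bound for $\sum\theta_\tau$.*

**Proof:** Let $\bar\rho_t=\max_{k\le\tau\le t}\rho_\tau$. Expanding and summing gives

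$$\rho_t^2+\sum_{\tau=k+1}^t\phi_\tau\le\rho_k^2+Z^2+CZ\bar\rho_t+C\sum_{\tau=k+1}^t\theta_\tau\bar\rho_{\tau-1}^2 .$$

The right side is nondecreasing in $t$, so after adding $K^2$ it bounds $\bar\rho_t^2$. Absorb $CZ\bar\rho_t$ by Young's inequality. The discrete Gronwall inequality then gives $\bar\rho_N\le C(\rho_k+K+Z)$. Substitute this in the display. ∎

**Lemma 2.3** *For any $(x,z)$, with $u=Ax+b$ and $r=u-Bz$,*

$$\gamma_t\big(F_t-F(x,z)\big)+\langle\gamma_ty_t,r_t-r\rangle+\langle s_t,u_t-u\rangle\le0. \tag{9}$$

*For $t\ge2$ we have $\langle\Delta y_t,\Delta v_t\rangle\ge0$. For $t>h\ge1$, with $W_t:=w_t-w_{t-h}$,*

$$\begin{aligned}
&|W_t|_t^2+2(\gamma_t-\gamma_{t-h})(F_t-F_{t-h})+\|s_t-s_{t-h}+M_t(r_t-r_{t-h})\|_{M_t^{-1}}^2\\
&\quad\le\Big((1+C\eta_t)|W_{t-1}|_{t-1}+C\|M_t-M_{t-h}\|\delta_{t-h}+C\|e_t\|+C\|e_{t-h}\|\Big)^2 .
\end{aligned}\tag{10}$$

**Proof:** The optimality conditions of (2) and (3) are

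$$\gamma_t\big(G_1(x_t)-G_1(x)\big)\le-\langle\gamma_ty_t+s_t,u_t-u\rangle,\qquad G_2(z_t)-G_2(z)\le\langle y_t,v_t-Bz\rangle .$$

The first plus $\gamma_t$ times the second is (9). The second, used at $t$ and $t-1$, gives $\langle\Delta y_t,\Delta v_t\rangle\ge0$.

Now use (9) at two indices $t$ and $j$, testing each with the other iterate, and add:

$$(\gamma_t-\gamma_j)(F_t-F_j)+\langle\gamma_ty_t-\gamma_jy_j,r_t-r_j\rangle+\langle s_t-s_j,u_t-u_j\rangle\le0. \tag{11}$$

Take $j=t-h$ and apply (8) with $W=W_t$, $R=r_t-r_j$ and $S=s_t-s_j$. By (7),

$$W_t-(M_t^{-1}S,M_tR)=W_{t-1}+\big((M_t^{-1}-M_j^{-1})s_j,\ (M_t-M_j)r_j+e_t-e_j\big).$$

This yields (10). ∎

The hypotheses of theorem 2.1 are in force in lemmas 2.4–2.7.

**Lemma 2.4** *$\|w_t\|=o(\sqrt{t\gamma_t})$. Under (a), $\|w_t\|=O(\gamma_t)$.*

**Proof:** Given $\epsilon>0$, choose a feasible $(\bar x,\bar z)$ with $F(\bar x,\bar z)\le F^*+\epsilon$, and choose $\bar y$ with $q(\bar y)\ge F^*-\epsilon$. Then

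$$F_t+\langle\bar y,r_t\rangle\ge F^*-\epsilon. \tag{12}$$

With $\bar v=B\bar z$, inequalities (9) and (12) give

$$\gamma_t\langle y_t-\bar y,r_t\rangle+\langle s_t,u_t-\bar v\rangle\le2\epsilon\gamma_t. \tag{13}$$

Put $\bar w_t=(\bar v,\gamma_t\bar y)$ and $\rho_t=|w_t-\bar w_t|_t$. By (7) and (8),

$$\rho_t^2-4\epsilon\gamma_t\le\big|w_{t-1}-\bar w_{t-1}+(0,e_t-\mu_t\bar y)\big|_t^2. \tag{14}$$

Here $\|e_t\|\le C\eta_t(\rho_{t-1}+\gamma_t\|\bar y\|)$. Apply lemma 2.2 with $k=0$, $\theta_t=C\eta_t$, $\zeta_t=C(\mu_t+\eta_t\gamma_t)\|\bar y\|$ and $K^2=4\epsilon N\gamma_N$. We obtain

$$\|w_N\|\le C\big(\|w_0\|+\|\bar v\|+\gamma_N\|\bar y\|+\sqrt{\epsilon N\gamma_N}\big),$$

with $C$ independent of $\epsilon,\bar v,\bar y$. Since $\nu_N\to0$ and $\epsilon$ is arbitrary, the first claim follows. Under (a), take $\epsilon=0$. ∎

We record two consequences. First, the nonincreasing sequence

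$$\xi_k:=\sqrt{\nu_k}+\sum_{t\ge k}\|e_t\|$$

is finite and tends to zero. Under (a) this follows from $\|e_t\|\le C\gamma_t\eta_t$. Under (b) we have $\|e_t\|\le Ct\eta_t\sqrt{\nu_t}$, so in fact $\xi_k\le C\sqrt{\nu_k}$.

Second, let $\omega_t:=\delta_t(1+\|w_t\|+\|w_{t-1}\|)/\gamma_t$. Since $u_t=v_t+p_t-p_{t-1}$, inequality (9) gives

$$F_t\le F(x,z)+\langle y_t,Ax+b-Bz\rangle+C(1+\|Ax+b\|)\,\omega_t. \tag{15}$$

By lemma 2.4, $\omega_t=o(1)\,\delta_t/\sqrt{\nu_t}$, and under (a) $\omega_t\le C\delta_t$. Testing (15) with one feasible point of finite value gives

$$F_t\le C(1+\delta_t/\sqrt{\nu_t}). \tag{16}$$

**Lemma 2.5** *The sequence $\{\delta_t\}$ is bounded. With $\bar\eta_k:=\sum_{t>k}\eta_t$, for all $k\ge1$,*

$$\sup_{t\ge k}\delta_t^2+\sum_{t>k}\|\Delta\sigma_t\|^2\le C(\delta_k+\xi_k)^2, \tag{17}$$

$$\sup_{t\ge2k}\|w_t-w_{t-k}\|\le Ck\big(\xi_k+\sqrt{\xi_k\delta_k}+\bar\eta_k\delta_k\big). \tag{18}$$

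**Proof:** If $\Gamma_t\ge0$ is nonincreasing and $E_t\ge0$, summation by parts gives

$$\sum_{t=j+1}^n\Gamma_t\,\Delta E_t\ge-\Gamma_{j+1}E_j. \tag{19}$$

Take $h=1$ in (10) and put $\rho_t=|\Delta w_t|_t$. By (7), $\delta_t\le C(\rho_t+\|e_t\|)$ and $\rho_t\le C(\delta_t+\|e_t\|)$. Hence (10) has the form required by lemma 2.2, with $\theta_t=C\eta_t$, $\zeta_t=C(\|e_t\|+\|e_{t-1}\|)$ and

$$\phi_t=2\mu_t\Delta F_t+\|\Delta s_t+M_t\Delta r_t\|_{M_t^{-1}}^2 .$$

By (19) we may take $K^2=2\mu_{k+1}(F_k-\min_{1\le t\le N}F_t)$.

Start with $k=1$. Inequality (12) for a fixed $\epsilon$ gives $K^2\le C(1+\max_{t\le N}\delta_t)$. Lemma 2.2 therefore gives $\max_{t\le N}\delta_t^2\le C(1+\max_{t\le N}\delta_t)$. So $\{\delta_t\}$ is bounded, and $\underline F:=\inf_tF_t$ is finite by (12).

For general $k$, (5) and (16) now give $K^2\le C(\nu_k+\sqrt{\nu_k}\,\delta_k)$. Lemma 2.2 yields (17), because $\|\Delta\sigma_t\|\le\|\Delta s_t+M_t\Delta r_t\|+\eta_t\delta_{t-1}$.

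For (18), take $h=k$ in (10) and start lemma 2.2 at index $2k$. The initial value is at most $Ck\sqrt{\nu_k}$ by lemma 2.4. Since $\sum_{t>2k}\|M_t-M_{t-k}\|\le k\bar\eta_k$, inequality (17) bounds the sum of the additive errors by $Ck\bar\eta_k(\delta_k+\xi_k)+C\xi_k$. To handle the objective terms, use (19) with

$$\Gamma_t=\gamma_t-\gamma_{t-k},\qquad E_t=\sum_{\tau=t-k+1}^t(F_\tau-\underline F).$$

Concavity makes $\Gamma_t$ nonincreasing, and $\Gamma_{2k+1}\le k\nu_k$. By (5), (16) and (17),

$$K^2:=2\Gamma_{2k+1}E_{2k}\le Ck^2\big(\nu_k+\sqrt{\nu_k}(\delta_k+\xi_k)\big)\le Ck^2(\xi_k^2+\xi_k\delta_k).$$

Lemma 2.2 now gives (18). ∎

**Lemma 2.6** *$\delta_t\to0$. Under (b), $\delta_t=O(\sqrt{\nu_t})$.*

**Proof:** Fix $k\ge2$ and put $d=\delta_k+\xi_k$. By (17), one of the $k^2$ windows $(jk,(j+1)k]$, $1\le j\le k^2$, satisfies $\sum\|\Delta\sigma_\tau\|^2\le Cd^2/k^2$. Call it $I$ and let $t$ be its right end, so that $2k\le t\le k^4$. By Cauchy–Schwarz, $\|\sigma_t-\sigma_\tau\|\le Cd/\sqrt k$ for $\tau\in I$. By (7),

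$$\sum_{\tau\in I}\sigma_\tau=M_t(v_t-v_{t-k})+M_tp_t-M_{t-k}p_{t-k}+\sum_{\tau\in I}\big((M_\tau-M_t)\Delta v_\tau-e_\tau\big).$$

Divide by $k$ and use (17) and (18):

$$\|\sigma_t\|\le C\big(\xi_k+\sqrt{\xi_k\delta_k}+(\bar\eta_k+k^{-1/2})\delta_k\big). \tag{20}$$

To pass from $\sigma_t$ to $\delta_t$, note that $\gamma_t\Delta y_t=M_tr_t+e_t-\mu_ty_{t-1}$. Lemma 2.4 and (5) give $\mu_t\|y_{t-1}\|\le C\sqrt{\nu_t}$. Thus $\langle\Delta y_t,\Delta v_t\rangle\ge0$ implies $\langle r_t,s_t\rangle\ge-C\xi_k\delta_t$. Since

$$\|\sigma_t\|_{M_t^{-1}}^2=\|s_t\|_{M_t^{-1}}^2+\|r_t\|_{M_t}^2+2\langle r_t,s_t\rangle,$$

we get $\delta_t\le C(\|\sigma_t\|+\xi_k)$.

Combine this with (20), with (17) started at $t$, and with Young's inequality. For every $\chi>0$ there are $C_\chi$ and $k_0\ge2$ such that

$$\sup_{n\ge k^4}\delta_n\le\chi\delta_k+C_\chi\xi_k\qquad(k\ge k_0). \tag{21}$$

Taking $\chi=1/2$ shows that the finite number $\limsup\delta_t$ is zero.

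Under (b), let $c>0$ be the infimum in (6), so that $\sqrt{\nu_{k^4}}\ge c\sqrt{\nu_k}$. With $\chi=c/2$, inequality (21) gives

$$\delta_{k^4}/\sqrt{\nu_{k^4}}\le\tfrac12\,\delta_k/\sqrt{\nu_k}+C .$$

Hence $\delta_k/\sqrt{\nu_k}$ is bounded along the sequence $k_{j+1}=k_j^4$. For $k_j\le t\le k_{j+1}$, inequality (17) gives $\delta_t\le C\sqrt{\nu_{k_j}}\le C\sqrt{\nu_t}/c$. ∎

A decrease of the penalty shrinks the multiplier towards zero. The next lemma is the counterpart of the least-norm selection known for vanishing Tikhonov regularization [4].

**Lemma 2.7** *Suppose that (a) holds and that every accumulation point of $\{y_t\}$ is an optimal multiplier. Then part (iv) of theorem 2.1 holds.*

**Proof:** By lemma 2.4, $\{y_t\}$ is bounded. Suppose first that $\gamma_t\to\infty$. Let $\bar y$ be the element of least $M^{-1}$-norm in the closed convex set of optimal multipliers. The projection inequality gives

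$$\liminf_t\ \langle M_t^{-1}\bar y,\,y_t-\bar y\rangle\ge0 .$$

Use (14) with this $\bar y$ and $\epsilon=0$. Since $\rho_t=O(\gamma_t)$ and $\|e_t\|=O(\eta_t\gamma_t)$,

$$\begin{aligned}
\rho_t^2-\rho_{t-1}^2&\le-2\mu_t\gamma_{t-1}\langle M_{t-1}^{-1}\bar y,\,y_{t-1}-\bar y\rangle+C\mu_t^2+C\eta_t\gamma_t^2\\
&\le o(1)\,\mu_t\gamma_t+C\eta_t\gamma_t^2 .
\end{aligned}$$

We have $\sum_{t\le N}\mu_t\gamma_t\le\gamma_N^2$ and $\sum_{t\le N}\eta_t\gamma_t^2\le C\gamma_N$. Therefore $\rho_N=o(\gamma_N)$, and $y_N\to\bar y$.

If $\{\gamma_t\}$ is bounded, the pair $(H_t,1)$ satisfies assumption 1.3 in place of $(M_t,\gamma_t)$, so we may take $\gamma_t\equiv1$. We argue as in [10]. Let $\bar w=(\bar v,\bar y)$ be an accumulation point of the bounded sequence $\{w_t\}$. Letting $j\to\infty$ along the corresponding subsequence in (11), and using $\delta_j\to0$, gives (13) with $\epsilon=0$. Then (14) and lemma 2.2 give

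$$\sup_{t\ge k}\|w_t-\bar w\|\le C(\|w_k-\bar w\|+\xi_k).$$

Let $k$ run along the subsequence. It follows that $w_t\to\bar w$ and $u_t\to\bar v$. ∎

**Proof of theorem 2.1:** Part (i) is lemma 2.6. Together with (12), it gives $\liminf F_t\ge F^*$. Lemmas 2.4 and 2.6 give $\omega_t\to0$ under either (a) or (b). Applying (15) to feasible points gives $\limsup F_t\le F^*$, which proves (ii).

An accumulation point of $\{(x_t,z_t)\}$ is feasible by (i), and optimal by (ii) and lower semicontinuity. If $y$ is an accumulation point of $\{y_t\}$, passing to the limit in (15) for each $(x,z)$ gives $q(y)\ge F^*$. This proves (iii), and lemma 2.7 gives (iv). ∎

Penalties satisfying (b) can be chosen without any knowledge of the problem.

**Lemma 2.8** *Let $M$ be spd, $\kappa>0$ and $t_0\ge e^{\kappa+1}$. Then*

$$H_t=\frac{\log^\kappa(t+t_0)}{t+t_0}\,M$$

*satisfies assumption 1.3 and (b).*

**Proof:** Take $M_t=M$. The second derivative of $\tau/\log^\kappa\tau$ has the sign of $\kappa+1-\log\tau$, so $\{\gamma_t\}$ is concave. Also $\nu_t\sim\log^{-\kappa}t$, so $\nu_t\to0$ and $\nu_{t^2}/\nu_t\to2^{-\kappa}$. ∎

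## 3 An example of divergence

**Theorem 3.1** *Let $\{\gamma_t\}$ be positive and concave, with $\nu_t\to0$, and suppose that (6) fails. Then there is a problem (1) with $m=6$, satisfying assumptions 1.1 and 1.2, for which the method with $H_t=I/\gamma_t$ and $z_0=p_0=0$ has $\limsup_tF_t=+\infty$.*

This applies, for instance, to every power law $\gamma_t=(t+1)^a$ with $0\le a<1$. We first construct a problem that produces one large objective value. We then superpose infinitely many such trajectories, using one more coordinate in each block to make them compatible with a single convex function. The building block is the familiar spiral of Douglas–Rachford splitting for two lines [3]. The last step is standard convex interpolation by a supremum of affine functions; see [15].

Rescaling the objective lets us assume $\gamma_0=1$. In this section, unindexed constants depend only on $\{\gamma_t\}$. Take $A=B=I$ on $\mathbb R^d\times\mathbb R^d$, $b=0$, and let $G_2$ be the indicator of $\mathbb R^d\times\{0\}$. Both subproblems are uniquely solvable. We have $z_t=(a_t,0)$, and the first block of $p_t$ vanishes, so we regard $p_t$ as a vector in $\mathbb R^d$. Put

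$$g_t=\Delta a_t/\gamma_t,\qquad y_t=p_t/\gamma_t,\qquad r_t=\Delta p_t .$$

Then $x_t=(a_t,r_t)$, and (2)–(4) are equivalent to

$$-(g_t,y_t)\in\partial G_1(a_t,r_t). \tag{22}$$

By a *path* we mean any sequence $(a_t,p_t)$ starting at zero, together with real numbers $F_t$, $t\ge1$. For a path and $i,l\ge1$, define

$$\ell_i(a,r)=F_i-\langle g_i,a-a_i\rangle-\langle y_i,r-r_i\rangle,\qquad S(i,l)=F_l-\ell_i(a_l,r_l),\qquad \Phi_i=\ell_i(0,0).$$

A path generated by the method has $S\ge0$. Finally, for $k\ge1$ let

$$L_k=\sqrt{k\gamma_k},\qquad \alpha_t^k=\frac1{L_k}\sum_{\tau=1}^{\min(t,k)}\gamma_\tau,\qquad \beta_t^k=L_k\min\Big(\frac tk,\frac{\gamma_t}{\gamma_k}\Big).$$

By (5), $\alpha_t^k\ge\frac12L_k\min(t/k,1)^2$ and $\beta_t^k\ge L_k\min(t/k,1)$.

**Lemma 3.2** *For every $\epsilon\in(0,1)$ and integer $j\ge1$ there are an integer $k$ and a path with $d=2$, $S\ge0$ and $F_t\ge0$, such that*

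*(i) $\|a_t\|\le C\epsilon(\alpha_t^k+\alpha_t^{k^2})$, $\|p_t\|\le C\epsilon(\beta_t^k+\beta_t^{k^2})$, $\|g_t\|+\|r_t\|\le C\epsilon$ and $\Phi_t\le C\epsilon$;*

*(ii) $a_t$ converges and $p_t\to0$, both geometrically, and $F_t=0$ for large $t$;*

*(iii) $F_t=0$ for $t\le j$, and $F_T\ge j$ for some $T$.*

**Proof:** Put $n=k^2$, $\lambda=\sqrt{\nu_n/\nu_k}$ and $Q=\epsilon/\sqrt{\nu_n}$. We have $\lambda\ge k^{-1/2}$. Since (6) fails, we can let $k\to\infty$ along a sequence on which $\lambda\to0$. Define

$$\Omega=\operatorname{diag}\big(\tan(\pi/k),\tan(\pi/n)\big),\qquad a^*=\epsilon(L_k,L_n),$$

$$Y=\{y:\ |y^{(1)}|\le4\lambda Q,\ |y^{(2)}|\le4Q,\ -y^{(1)}-y^{(2)}\le D\},$$

$$G_1(a,r)=\max_{y\in Y}\langle y,\Omega(a^*-a)-r\rangle\ \ge0,$$

where $D>0$ will be chosen below. Relation (22) becomes

$$\Delta a_t=\Omega p_t,\qquad \Delta p_t=\Omega(a^*-a_t)-N_t, \tag{23}$$

where $y_t\in Y$ and $N_t$ is normal to $Y$ at $y_t$. Moreover, $F_t=\langle y_t,N_t\rangle$.

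Consider first the free motion, in which $N_t\equiv0$. Its component of scale $\kappa\in\{k,n\}$ is given by

$$(a^*-a_t)+\mathrm i\,p_t=\epsilon L_\kappa\cos^t(\pi/\kappa)\,e^{\mathrm i\pi t/\kappa}. \tag{24}$$

Thus $|p_t|\le\pi\epsilon\beta_t^\kappa$ and $|y_t|\le\pi\epsilon/\sqrt{\nu_\kappa}$. Summing $\Delta a_t=\Omega p_t$ for $t\le\kappa$, and using $|a_t|\le2\epsilon L_\kappa$ afterwards, gives $|a_t|\le C\epsilon\alpha_t^\kappa$.

Along the free motion let $\psi_t=-y_t^{(1)}-y_t^{(2)}$ and $\bar\psi_t=\max_{\tau\le t}\psi_\tau$. By (24), $\psi_t\le\pi\lambda Q$ for $t\le n$, while $\psi_{\lfloor3n/2\rfloor}\ge(2/3-o(1))Q$. We also have $\gamma_t\Delta\psi_t=-r_t^{(1)}-r_t^{(2)}-\mu_t\psi_{t-1}$ and $\cos^{2n}(\pi/k)\to e^{-\pi^2}$. Hence (23) and (24) give

$$\Delta\psi_t=\frac Qn\Big(-\frac{c_t}\lambda\cos\frac{\pi t}k+O(1)\Big),\qquad n<t\le2n, \tag{25}$$

with $c_t$ between two positive constants. Let $t_0>n$ be the first index with $\psi_{t_0}\ge Q/4$. By (25), $\psi_{t_0}=Q/4+o(Q)$.

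Put $K=\lambda^{-1/3}$. We claim that, for small $\lambda$, some $T\in(t_0,2n]$ has $\Delta\bar\psi_T>KQ/n$. Otherwise $\bar\psi$ increases at no fewer than $n/(5K)$ indices $t\in(t_0,3n/2]$. At each of them, $\Delta\psi_t>0$ and $\Delta\psi_{t+1}\le KQ/n$. Consecutive cosines in (25) differ by at most $\pi/k\le\pi\lambda$, so $|\cos(\pi t/k)|\le CK\lambda$. Since $K\lambda k\ge1$, at most $CK\lambda n$ indices $t\le2n$ have this property. Therefore $1\le CK^2\lambda=C\lambda^{1/3}$, a contradiction.

Choose such a $T$, and set $D=\bar\psi_{T-1}\ge Q/4$ and $J=\psi_T-D>KQ/n$. Before time $T$ the free motion stays in $Y$. It is therefore the sequence of iterates, and $F_t=0$.

At time $T$ take $N_T=-\vartheta(1,1)$. By (23), this adds $\vartheta(I+\Omega^2)^{-1}(1,1)$ to the free value of $p_T$. Choose $\vartheta$ so that $-y_T^{(1)}-y_T^{(2)}=D$; then $\vartheta\ge\gamma_TJ/2$. Each coordinate of $y_T$ moves by at most $J\le CQ/(\lambda n)=o(\lambda Q)$, so the other inequalities defining $Y$ remain strict. We have thus found the iterate, and

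$$F_T=\vartheta D\ge K\nu_nQ^2/8=K\epsilon^2/8 .$$

For small $\lambda$ this proves (iii).

For $Z_t=(a_t-a^*,p_t)$, relation (23) gives $\langle Z_t,\Delta Z_t\rangle=-\gamma_tF_t\le0$. Hence $\|Z_t\|^2+\|\Delta Z_t\|^2\le\|Z_{t-1}\|^2$. In particular $\|Z_t\|\le2\epsilon L_n$, which extends the bounds on $a_t$ and $p_t$ to $t\ge T$. Also $p_t=\Omega^{-1}\Delta a_t\to0$. So $y_t$ is ultimately interior to $Y$, the free recursion resumes, and (ii) follows.

Finally, (10) with $h=1$ gives $\|\Delta Z_t\|^2+2\mu_t\Delta F_t\le\|\Delta Z_{t-1}\|^2$. Since $F_t\ge0=F_1$, inequality (19) yields $\|\Delta Z_t\|\le\|\Delta Z_1\|\le\|\Omega a^*\|\le C\epsilon$. This bounds $g_t$ and $r_t$. Also $\Phi_t\le G_1(0,0)\le C\epsilon^2$. ∎

The next path supplies the additional coordinate.

**Lemma 3.3** *For any positive integers $k_1,k_2,\dots$, let*

$$\alpha_t=\sum_{\tau=1}^t\frac{\gamma_\tau}{\tau(\tau+1)}+\sum_{j\ge1}2^{-j}\big(\alpha_t^{k_j}+\alpha_t^{k_j^2}\big),\qquad 
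\beta_t=\gamma_t-\frac1{t+1}+\sum_{j\ge1}2^{-j}\big(\beta_t^{k_j}+\beta_t^{k_j^2}\big).$$

*Then $\frac12\le\alpha_t\le Ct^2$ and $\frac12\le\beta_t/\gamma_t\le Ct$ for $t\ge1$. The scalar path $(a_t,p_t)=(\alpha_t,\beta_t)$ has $g_t,r_t>0$, and it can be given values $F_t$ such that $F_t\to0$, $\Phi_t\to0$ and*

$$S(i,l)\ge c\,i^{-7}\alpha_l\quad(i<l),\qquad S(i,l)\ge c\,l^{-7}\beta_i/\gamma_i\quad(i>l). \tag{26}$$

*The constants $c>0$ and $C$ do not depend on $\{k_j\}$.*

**Proof:** For the sequence $\alpha^k$, the quantity $g_t$ equals $1/L_k\le1$ for $t\le k$ and zero afterwards, so $\sum\gamma_tg_t^2\le1$. For the full path, $g_t$ is therefore positive, bounded and decreasing, and $\sum\gamma_tg_t^2<\infty$ by Minkowski's inequality. Hence $g_t\to0$ and $\sum g_{t-1}\Delta\alpha_t<\infty$.

Each $\beta^k$ is concave. The ratio $\beta_t^k/\gamma_t=\sqrt{\nu_k}/\nu_{\min(t,k)}$ is nondecreasing and at most $\nu_t^{-1/2}$. So $y_t$ increases, $r_t$ decreases, and $0<r_t\le\beta_t/t\le C\sqrt{\nu_t}$. The stated bounds on $\alpha_t$ and $\beta_t/\gamma_t$ follow. Moreover,

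$$\sum_{t\ge2}\sqrt{\nu_t}\,\Delta(\beta_t^k/\gamma_t)\le2\sqrt{\nu_k}\sum_{t=2}^k\Delta(\nu_t^{-1/2})\le2 .$$

Thus $\sum r_{t-1}\Delta y_t<\infty$, and summation by parts gives $\sum y_t|\Delta r_t|<\infty$.

Write $\bar g_\tau=(g_{\tau-1}+g_\tau)/2$, define $\bar y_\tau$ likewise, and set

$$F_t=\sum_{\tau>t}(\bar g_\tau\Delta\alpha_\tau+\bar y_\tau\Delta r_\tau).$$

The series converges absolutely, so $F_t\to0$. For $t>N$ we have $g_t\alpha_t\le g_t\alpha_N+\sum_{\tau>N}g_\tau\Delta\alpha_\tau$ and $y_tr_t\le\sum_{\tau>t}y_\tau|\Delta r_\tau|$. Hence $\Phi_t=F_t+g_t\alpha_t+y_tr_t\to0$. By monotonicity,

$$S(i,l)=\sum_{\min(i,l)<\tau\le\max(i,l)}\big(|g_i-\bar g_\tau|\,\Delta\alpha_\tau+|y_i-\bar y_\tau|\,|\Delta r_\tau|\big).$$

The terms of $\alpha$ and $\beta$ outside the sums over $j$ ensure that $g_t-g_{t+1}\ge t^{-3}/3$, $r_t-r_{t+1}\ge t^{-3}/3$ and $\Delta\alpha_{t+1}\ge t^{-2}/6$. For $i<l$ we get

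$$S(i,l)\ge ci^{-3}(\alpha_l-\alpha_i)\ge ci^{-3}\alpha_l\,\Delta\alpha_{i+1}/\alpha_{i+1}.$$

For $i>l$, the term $\tau=l+1$ gives $S(i,l)\ge cl^{-3}(l^{-2}+y_i-y_l)$. Since $\alpha_{i+1}\le Ci^2$ and $y_l\le Cl$, these inequalities imply (26). ∎

**Proof of theorem 3.1:** We choose paths $X^j$ successively from lemma 3.2, with parameters $\epsilon_j\le4^{-j}$ and $j$, and denote the resulting integers by $k_j$. Let $X^0$ be the path of lemma 3.3, with slack $S^0$. Paths in $\mathbb R^2$ are added by adding $a_t$, $p_t$ and $F_t$.

Write $X=X^1+\dots+X^{j-1}$ and $X'=X^j$. The slack of $X+X'$ is the sum of their slacks plus

$$\langle g_i,a'_l-a'_i\rangle+\langle y_i,r'_l-r'_i\rangle+\langle g'_i,a_l-a_i\rangle+\langle y'_i,r_l-r_i\rangle. \tag{27}$$

Let $C_j$ denote constants depending only on $\{\gamma_t\}$, $j$ and $X$. By lemma 3.2(ii),

$$\|g_t\|+\|y_t\|+\|r_t\|+\|a_t-\lim a_\tau\|\le C_jt^{-9}.$$

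By lemma 3.2(i), $\|a'_t\|\le C_j\epsilon_j\alpha_t$, $\|y'_t\|\le C_j\epsilon_j\beta_t/\gamma_t$ and $\|g'_t\|+\|r'_t\|\le C\epsilon_j$. Expression (27) vanishes for $i=l$. For $i\ne l$, lemma 3.3 bounds its absolute value by

$$C_j\epsilon_j\big(i^{-9}\alpha_{\max(i,l)}+\min(i,l)^{-9}\beta_i/\gamma_i\big)\le C_j\epsilon_j\,S^0(i,l).$$

The corresponding cross term in $\Phi_i$ is $\langle g_i,a'_i\rangle+\langle g'_i,a_i\rangle+\langle y_i,r'_i\rangle+\langle y'_i,r_i\rangle$. It is at most $C_j\epsilon_j$ in absolute value, and it tends to zero as $i\to\infty$. The constants $C_j$ do not depend on $k_j,k_{j+1},\dots$, so we can choose $\epsilon_j$ with $C_j\epsilon_j\le2^{-j}$.

The sum $\sum_{j\ge1}X^j$ converges at each $t$, by parts (i) and (iii) of lemma 3.2. Append $X^0$ as a third coordinate and add its values. The resulting path has $d=3$ and

$$S\ge\Big(1-\sum_{j\ge1}2^{-j}\Big)S^0=0,\qquad \liminf F_t\ge0,\qquad \limsup F_t=+\infty.$$

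Also $\limsup\Phi_t\le0$, because the contribution of $X^j$, including its cross term, is at most $C2^{-j}$ and tends to zero with $t$.

Since $r_l^{(3)}>0$ and $\liminf F_l\ge0$, for every integer $h\ge1$ there is $\Lambda_h\ge0$ such that $F_l\ge-1/h-\Lambda_hr_l^{(3)}$ for all $l$. Define

$$G_1(a,r)=\max\Big\{\sup_i\ell_i(a,r),\ \sup_h\big(-1/h-\Lambda_hr^{(3)}\big)\Big\}.$$

This function is closed and convex, and $G_1(a_l,r_l)=\ell_l(a_l,r_l)=F_l$. It is therefore proper and satisfies (22), so the method generates our path.

It remains to verify assumption 1.1. At the multiplier $(0,0,0,0,0,\Lambda_h)$ the dual function is at least $-1/h$, so $\sup q\ge0$. At the feasible point with $a=(0,0,\tau)$ and $r=0$, the objective equals $\max\{0,\sup_i(\Phi_i-\tau g_i^{(3)})\}$. This tends to zero as $\tau\to\infty$, since $g_i^{(3)}>0$ and $\limsup\Phi_i\le0$. Weak duality gives $F^*=\sup q=0$. ∎

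## 4 Corollaries

### 4.1 The exact condition for scalar penalties

**Corollary 4.1** *Let $H_t=I/\gamma_t$, with $\{\gamma_t\}$ positive and concave. The objective values converge to $F^*$ for every starting point and every problem satisfying assumptions 1.1 and 1.2 if and only if*

$$\gamma_t/t\to0\qquad\text{and}\qquad\inf_t\ \gamma_{t^2}/(t\gamma_t)>0 .$$

**Proof:** Sufficiency is theorem 2.1. For necessity, take $G_1(x)=x$, let $G_2$ be the indicator of $\{0\}$, and impose $x=z$. Starting at zero gives $p_t=-\gamma_t$ for $t\ge1$, so $F_t=r_t=-\mu_t$ for $t\ge2$. Convergence forces $\mu_t\to0$, and hence $\nu_t\to0$. Theorem 3.1 then forces (6). ∎

### 4.2 Primal solutions

**Corollary 4.2** *Let the hypotheses of theorem 2.1 hold, let $(\bar v,\bar y)$ be an accumulation point of $\{(Bz_t,H_tp_t)\}$, and let $H$ be spd. If $\tilde x$ and $\tilde z$ minimize, respectively,*

$$G_1(x)+\bar y^TAx+\tfrac12\|Ax+b-\bar v\|_H^2\qquad\text{and}\qquad G_2(z)-\bar y^TBz+\tfrac12\|\bar v-Bz\|_H^2,$$

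*then $(\tilde x,\tilde z)$ solves (1).*

**Proof:** We use the argument of [10, lemma 2.8]. Compare the minimizers with $x_t$ and $z_t$, add, and pass to the limit along the subsequence. By theorem 2.1,

$$F(\tilde x,\tilde z)+\langle\bar y,A\tilde x+b-B\tilde z\rangle+\tfrac12\|A\tilde x+b-\bar v\|_H^2+\tfrac12\|\bar v-B\tilde z\|_H^2\le F^* .$$

The first two terms add up to at least $q(\bar y)=F^*$. Both squares therefore vanish, and the pair is feasible and optimal. ∎

For $\gamma_t\equiv1$, theorem 2.1 under (a) and this corollary give all four conclusions of [10, theorem 2.1]. The multiplier sequence considered there is $H_{t+1}p_t$ in our indexing, and it has the same limit as $H_tp_t$.

### 4.3 Block angular problems

The block angular problems of [10, section 5] have finite-valued convex costs and affine constraints. The decomposition theorem given there assumes a saddlepoint. With our penalties a finite optimal value is enough.

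**Corollary 4.3** *Let each of $G_1,G_2$ be a finite-valued convex function plus the indicator of a polyhedron. Suppose that $F^*$ is finite, and that assumptions 1.2 and 1.3 and condition (b) hold. Then conclusions (i)–(iii) of theorem 2.1 hold, whether or not $F^*$ is attained.*

**Proof:** A convex program with an everywhere finite objective, affine constraints and finite optimal value has a Kuhn–Tucker vector [13, theorem 28.2]. Its part $y$ belonging to $Ax+b=Bz$ satisfies $q(y)=F^*$. Thus assumption 1.1 holds. ∎

## 5 Conclusions and future directions

A suitably vanishing penalty lets the absence of a duality gap replace the saddlepoint in the convergence of the objective values and the constraint violation. Among scalar penalties with concave reciprocal, corollary 4.1 identifies exactly those that achieve this.

The guarantee has two costs. First, for unbounded $\gamma_t$ we do not assert that the primal iterates converge; without a primal solution they cannot. Second, condition (6) allows $\nu_t$ to decrease no faster than a power of $1/\log t$. In the one-dimensional example of corollary 4.1, the penalties of lemma 2.8 leave an error of order $\log^{-\kappa}t$. We do not know whether penalties with nonconcave reciprocal can keep the same guarantee and be faster on well-behaved problems.
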